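# A ONE-STEP PROOF OF THE LOGARITHMIC REGRET BOUND FOR DIFFUSION BASED ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the logarithmic regret bound of Sayin, Vanli and Kozat for the adapt-then-combine diffusion strategy. Earlier proofs of such bounds need a separate estimate of the disagreement among the nodes in terms of all past updates. We instead add three inequalities about a single update, and their sum telescopes. The argument covers every combination matrix allowed in the original theorem, uses no bound on the data, and gives a smaller constant.

***Index Terms*** — Regret, diffusion, distributed estimation, potential function

## I. INTRODUCTION

In diffusion based estimation, each node of a network corrects its estimate with its own data and averages the result with its neighbors [1], [2]. In [3], Sayin, Vanli and Kozat bound the global regret of this scheme by a multiple of $1+\log T$, with no statistical model for the data. Building on Yan et al. [4], they follow the network average of the estimates and compare each node with it through Taylor expansions and a disagreement lemma.

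A shorter route follows the sum of the squared errors of the nodes, as in [5]. The simplest logarithmic regret proofs that we know take this route, and they are the closest to ours. They appear in [6, Sec. 2.3.3 and Thm. 3.2] and [7, Lemma 3.1 and Thm. 3.2], which also treat constraints and manifolds, respectively. These proofs still need a second analysis for the network. They unroll a recursion back to the initial time, bound the disagreement by a convolution of the past steps with a geometric sequence, and estimate the resulting double sum.

In this paper, we remove that second analysis. We measure a configuration of estimates by the total disagreement it would produce if the nodes did nothing but combine from then on. One combination step lowers this quantity by exactly the current disagreement, which cancels the disagreement term in the regret. Hence, the proof only compares time $t$ with time $t+1$.

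The ingredients have a history. The step size and the telescoping of the squared error come from [8], and we write them in the potential form of [9]. Inequalities like (11) and (12) below are standard [5]–[7]. Summing a function along the future of a system is the classical construction of Lyapunov functions and of solutions to the Poisson equation [10, Ch. 17]. Potentials with a consensus term are also common in smooth distributed optimization, e.g., [11]. Our contribution is the choice (8), which makes the cancellation exact under the mixing condition of [3].

## II. DIFFUSION IMPLEMENTATION

At time $t$, each node $i\in\{1,\dots,N\}$ holds an estimate¹ $\mathbf w_{i,t}\in\mathbb R^p$ and receives a differentiable cost $f_{i,t}$. In [3], the cost is the squared error

$$f_{i,t}(\mathbf w)=(d_{i,t}-\mathbf u_{i,t}^\top\mathbf w)^2$$

for an observation $d_{i,t}$ and a regression vector $\mathbf u_{i,t}$, with $|d_{i,t}|<D$ and $\|\mathbf u_{i,t}\|<A$. We need neither this form nor these bounds.

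The adapt-then-combine (ATC) strategy, as analyzed in [3, Eqs. (8), (9)], is²

$$
\begin{aligned}
\boldsymbol\phi_{i,t+1}&=\mathbf w_{i,t}-\mu_{t+1}\nabla f_{i,t}(\mathbf w_{i,t}),\\
\mathbf w_{i,t+1}&=\sum_{j}\gamma_{i,j}\,\boldsymbol\phi_{j,t+1}.
\end{aligned}\tag{1}
$$

The combination matrix $\boldsymbol\Gamma=[\gamma_{i,j}]$ is doubly stochastic, i.e., it is nonnegative and its rows and columns sum to one. It need not be symmetric. All nodes start from a common estimate.

> ¹ Node indices run from $1$ to $N$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\langle\cdot,\cdot\rangle$ for the corresponding inner product.
>
> ² The LMS form in [3, Eq. (1)] omits the factor $2$ in the gradient of the squared error. That factor must be restored, or the cost halved, and our theorem covers both choices. Otherwise the regret can be linear. Take $N=p=1$, $u_t=1$, $H=2$, $w_1=0$ and $w_{t+1}=w_t+(d_t-w_t)/(2t)$, with $d_t=0$ for $t\le n$ and $d_t=1$ afterwards. Then $(1-w_t)^2\ge n/(t-1)$ for $t>n$, so the regret against $w_*=1/2$ at time $2n$ is at least $(\log 2-1/2)\,n$.

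## III. LOGARITHMIC REGRET BOUND

The global regret tests the estimate of every node on the data of every node. For a fixed $\mathbf w_*\in\mathbb R^p$, e.g., the best one in hindsight, it is

$$
\mathrm{Regret}_T\triangleq\sum_{t=1}^T r_t,\qquad
r_t\triangleq\frac1N\sum_{i,j}\big[f_{i,t}(\mathbf w_{j,t})-f_{i,t}(\mathbf w_*)\big].\tag{2}
$$

We keep three assumptions from [3]. First, the costs are $H$-strongly convex for some $H>0$, i.e., for all $\mathbf x,\mathbf y$,

$$
f_{i,t}(\mathbf x)-f_{i,t}(\mathbf y)\le\langle\nabla f_{i,t}(\mathbf x),\mathbf x-\mathbf y\rangle-\frac H2\|\mathbf x-\mathbf y\|^2.\tag{3}
$$

This follows from the condition $\nabla^2f_{i,t}\succeq H\mathbf I_p$ of [3]. For the plain squared error, whose Hessian has rank at most one, that condition forces $p=1$. By allowing general costs, we also cover regularized squared errors in any dimension.

Second, the gradients are bounded at the estimates:

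$$
\|\nabla f_{i,t}(\mathbf w_{j,t})\|\le G\qquad\text{for all } i,j \text{ and } t\le T.\tag{4}
$$

Third, as in [3, Eq. (6)], there are $\theta>0$ and $0<\beta<1$ such that

$$
\sum_i\Big|[\boldsymbol\Gamma^k]_{i,j}-\frac1N\Big|\le\theta\beta^k\qquad\text{for all } j \text{ and } k\ge1.\tag{5}
$$

**Theorem.** *Under (3)–(5), the ATC strategy (1) with $\mu_{t+1}=\frac1{Ht}$ satisfies, for every $T\ge1$ and every $\mathbf w_*$,*

$$
\mathrm{Regret}_T\le\frac{G^2}{2H}\,C_0\,(1+\log T),\qquad
C_0=N\Big(1+\frac{4\theta\beta}{1-\beta}\Big).\tag{6}
$$

The theorem of [3] is the same inequality with

$$C=N\Big(1+2\,\frac{2G+AD}{G}\,\frac{\theta}{1-\beta}\Big)$$

in place of $C_0$. It follows from (6), since $4\beta<4\le 2(2G+AD)/G$.

## IV. PROOF OF THE THEOREM

Let $\mathbf W_t$ and $\mathbf F_t$ be the $N\times p$ matrices whose $i$th rows are $\mathbf w_{i,t}-\mathbf w_*$ and $\nabla f_{i,t}(\mathbf w_{i,t})$. Since the rows of $\boldsymbol\Gamma$ sum to one, (1) reads

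$$
\mathbf W_{t+1}=\boldsymbol\Gamma\Big(\mathbf W_t-\frac1{Ht}\mathbf F_t\Big).\tag{7}
$$

For a matrix $\mathbf X$ with rows $\mathbf x_1,\dots,\mathbf x_N$, define its *disagreement* and its *total future disagreement* by

$$
\delta(\mathbf X)\triangleq\frac1N\sum_{i,j}\|\mathbf x_i-\mathbf x_j\|,\qquad
S(\mathbf X)\triangleq\sum_{k\ge0}\delta(\boldsymbol\Gamma^k\mathbf X).\tag{8}
$$

For $k\geq 1$, the triangle inequality through the mean of the rows of $\mathbf X$, followed by (5), gives

$$
\delta(\boldsymbol\Gamma^k\mathbf X)\le2\sum_i\Big\|\sum_j\Big([\boldsymbol\Gamma^k]_{i,j}-\frac1N\Big)\mathbf x_j\Big\|\le2N\theta\beta^k\max_j\|\mathbf x_j\|.\tag{9}
$$

Thus $S$ is finite. As a sum of seminorms it is a seminorm, and by its definition

$$
S(\boldsymbol\Gamma\mathbf X)=S(\mathbf X)-\delta(\mathbf X).\tag{10}
$$

We now write three inequalities for the update at time $t$.

*The regret.* Applying (3) to the pairs $(\mathbf w_{j,t},\mathbf w_{i,t})$ and $(\mathbf w_{i,t},\mathbf w_*)$, and using (4) for the first pair, we have

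$$
\begin{aligned}
f_{i,t}(\mathbf w_{j,t})-f_{i,t}(\mathbf w_{i,t})&\le G\|\mathbf w_{j,t}-\mathbf w_{i,t}\|,\\
f_{i,t}(\mathbf w_{i,t})-f_{i,t}(\mathbf w_*)&\le\langle\nabla f_{i,t}(\mathbf w_{i,t}),\mathbf w_{i,t}-\mathbf w_*\rangle-\frac H2\|\mathbf w_{i,t}-\mathbf w_*\|^2.
\end{aligned}
$$

Adding these, summing over $i$ and averaging over $j$ yields

$$
r_t\le G\,\delta(\mathbf W_t)+\langle\mathbf F_t,\mathbf W_t\rangle-\frac H2\|\mathbf W_t\|^2.\tag{11}
$$

*The squared error.* Since $\boldsymbol\Gamma$ is doubly stochastic, Jensen's inequality gives $\|\boldsymbol\Gamma\mathbf X\|^2\le\sum_{i,j}\gamma_{i,j}\|\mathbf x_j\|^2=\|\mathbf X\|^2$. We apply this to (7), expand the square and use $\|\mathbf F_t\|^2\le NG^2$:

$$
\frac{Ht}2\|\mathbf W_{t+1}\|^2\le\frac{Ht}2\|\mathbf W_t\|^2-\langle\mathbf F_t,\mathbf W_t\rangle+\frac{NG^2}{2Ht}.\tag{12}
$$

*The future disagreement.* By (7) and the triangle inequality, $S(\mathbf W_{t+1})\le S(\boldsymbol\Gamma\mathbf W_t)+\frac1{Ht}S(\boldsymbol\Gamma\mathbf F_t)$. We use (10) for the first term, and (9) with (4) for the second:

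$$
G\,S(\mathbf W_{t+1})\le G\,S(\mathbf W_t)-G\,\delta(\mathbf W_t)+\frac{2NG^2}{Ht}\,\frac{\theta\beta}{1-\beta}.\tag{13}
$$

When we add (11), (12) and (13), both $\langle\mathbf F_t,\mathbf W_t\rangle$ and $\delta(\mathbf W_t)$ cancel. What remains is

$$
r_t+\Phi_{t+1}\le\Phi_t+\frac{G^2C_0}{2Ht},\qquad
\Phi_t\triangleq\frac{H(t-1)}2\|\mathbf W_t\|^2+G\,S(\mathbf W_t).\tag{14}
$$

The rows of $\mathbf W_1$ are equal, so $S(\mathbf W_1)=0$ and $\Phi_1=0$. Also $\Phi_{T+1}\ge0$. Summing (14) over $t\le T$ and using $\sum_{t\le T}1/t\le1+\log T$ proves (6). ∎

**Remark.** For symmetric $\boldsymbol\Gamma$, such as the Metropolis rule, even the series in (8) can be dispensed with. Let $\mathbf J=\mathbf 1\mathbf 1^\top/N$, and let $\sigma$ be the spectral norm of $\boldsymbol\Gamma-\mathbf J$, the usual contraction factor of averaging [12]. Then $\sigma^k$ is the spectral radius of $\boldsymbol\Gamma^k-\mathbf J$, so (5) gives $\sigma^k\le\theta\beta^k$ for all $k\ge1$, and hence $\sigma<1$.

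Put $\mathbf Y=\mathbf W_t-\mathbf F_t/(Ht)$ and $y=\|\mathbf Y-\mathbf J\mathbf Y\|$. The decomposition $\mathbf W_{t+1}=\mathbf J\mathbf Y+(\boldsymbol\Gamma-\mathbf J)(\mathbf Y-\mathbf J\mathbf Y)$ is orthogonal. By Cauchy–Schwarz, $\delta(\mathbf X)^2\le\sum_{i,j}\|\mathbf x_i-\mathbf x_j\|^2=2N\|\mathbf X-\mathbf J\mathbf X\|^2$. Therefore

$$
\begin{aligned}
\frac{Ht}2\|\mathbf W_{t+1}\|^2+G\,\delta(\mathbf W_{t+1})
&\le\frac{Ht}2\|\mathbf Y\|^2-\frac{Ht}2(1-\sigma^2)y^2+\sqrt{2N}\,G\sigma y\\
&\le\frac{Ht}2\|\mathbf Y\|^2+\frac{NG^2}{Ht}\,\frac{\sigma^2}{1-\sigma^2},
\end{aligned}
$$

where the last step maximizes over $y$. Expanding $\|\mathbf Y\|^2$ and adding (11) gives (14) with $\delta$ in place of $S$ and $N\big(1+\frac{2\sigma^2}{1-\sigma^2}\big)$ in place of $C_0$. This constant is at most $C_0$, because $\sum_{k\ge1}\sigma^{2k}\le\sum_{k\ge1}\theta\beta^k$.

## V. CONCLUDING REMARKS

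The logarithmic regret bound of [3] reduces to the one-step inequality (14). The squared error pays for the regret of each node on its own data, and the total future disagreement pays for testing its estimate on the data of the others. The proof needs no recursion for the network average, no expression for the estimates in terms of past gradients, and no disagreement lemma or double sum over time. The common initialization enters only through $\Phi_1=0$, so arbitrary initial estimates merely add $G\,S(\mathbf W_1)$ to the bound.
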